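# Exact optimal class means at small noise when the classes outnumber the features

Claude

*Autonomous unpublished manuscript*

**Significance.** The information-theoretic explanation of Neural Collapse assumes balanced classes and enough features to hold a regular simplex. This paper solves the same design problem at small noise for arbitrary class frequencies, with as few as half as many features as classes.

**Abstract.** Papyan, Han and Donoho showed that the Simplex Equiangular Tight Frame (ETF) maximizes the error exponent of $C$ equally likely class means in the unit ball under Gaussian noise. We minimize the error probability itself, for arbitrary priors, every feature dimension $p\ge C/2$, and all sufficiently small noise levels. When $k=C-p\ge2$, the $2k$ rarest classes form a slightly deformed orthoplex. The optimum is unique up to symmetry if $k\ge3$ or the priors are equal. For equal priors it is exactly an iterated pyramid over a regular orthoplex. We also find the leading constant of the least error probability and its first correction. For equal priors the constant is $4k(k-1)/C$, which proves a conjecture of Zlatanov.

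## 1. Introduction

Theorem 5 of [1] derives the geometry of Neural Collapse from a design problem. One places $C$ class means in the unit ball and observes one of them in Gaussian noise of vanishing variance. The best error exponent is $C/(4(C-1))$, and only Simplex ETFs attain it. For equal priors, the Simplex ETF is now known to be the unique minimizer of the error probability at every noise level [2, 3].

A Simplex ETF needs $p\ge C-1$ features. For $p+2\le C\le2p$, the best exponent is $1/4$, and in general many configurations attain it [6, 7]. Zlatanov [5] found that, for $C<2p$, all of them are beaten by means that move with the noise level. He conjectured the optimal leading constant of the error probability and proved the cases $C=p+2$ and $C=2p$.

We prove this conjecture, extend it to unequal priors, and determine the minimizers. Write
$$k=C-p,\qquad m=2p-C .$$
For $2\le k\le p$, the solution has three features.

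- **Selection.** The $2k$ rarest classes form $k$ nearly antipodal pairs. To leading order, all errors are confusions between different pairs.
- **Orthogonality.** The other $m$ means become orthonormal, and orthogonal to the pairs, at explicit rates.
- **Exact symmetry.** For equal priors and small positive noise, the optimum belongs to the following family.

**Definition 1 (Orthoplex pyramid).** Let $\delta_1,\delta_2\ge0$ satisfy $m\delta_1^2+(m-1)\delta_2<1$. Take unit vectors $y_1,\dots,y_m\in\mathbb R^m$ with mutual inner products $-\delta_2$. Define $\zeta\in\mathbb R^m$ by $\langle\zeta,y_l\rangle=-\delta_1$ for all $l$, so that $|\zeta|^2=m\delta_1^2/(1-(m-1)\delta_2)$. The *orthoplex pyramid* consists of the $C$ unit vectors
$$\big(\pm\sqrt{1-|\zeta|^2}\,e_a,\ \zeta\big)\quad(1\le a\le k),\qquad (0,y_l)\quad(1\le l\le m)$$
in $\mathbb R^k\times\mathbb R^m=\mathbb R^p$.

## 2. Setting

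### 2.1 Model assumptions

The class $\gamma$ has fixed priors $0<q_1\le\dots\le q_C$. We observe $h=\mu_\gamma+z\in\mathbb R^p$, where $z\sim\mathcal N(0,\sigma^2I)$ is independent of $\gamma$ and has density $\varphi_\sigma$. The designer chooses a *codebook* $M=[\mu_1,\dots,\mu_C]$ with $|\mu_c|\le1$, and a linear classifier $(W,b)$. The model of [1] is the case $q_c=1/C$, $p\ge C$.

The Bayes classifier is linear, with $W=M^\top$ and $b_c=\sigma^2\log q_c-|\mu_c|^2/2$. So the task is to minimize
$$P_\sigma(M)=1-\int\max_c\,q_c\varphi_\sigma(h-\mu_c)\,dh .$$
The minimum $P^\star_\sigma$ is attained by compactness, and we call the minimizers *optimal*. Two codebooks are *equivalent* if they differ by an orthogonal map and a permutation of the classes that preserves the priors.

### 2.2 Pairings

Let $2\le k\le p$. A *pairing* $\mathcal A=\{A_1,\dots,A_k\}$ is a set of $k$ disjoint pairs of classes. The $2k$ paired classes are *base* classes, and the other $m$ are *apex* classes. The partner of a base class $i$ is written $i'$. Put
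$$\omega(\{i,i'\})=(q_iq_{i'})^{1/4},\qquad \omega_a=\omega(A_a),\qquad K(\mathcal A)=4\sum_{a<b}\omega_a\omega_b .$$
Let $K^\star$ be the value of $K$ at the *nested* pairing $A_a=\{a,\,2k+1-a\}$.

## 3. Results

Let $Q$ be the standard Gaussian tail function, and put
$$\lambda=\frac1{4\sigma^2},\qquad \Lambda=\log\lambda-\log\log\lambda .$$
Asymptotic notation refers to $\sigma\to0$ with $C$, $p$ and the priors fixed.

**Theorem 1.** *Let $p+2\le C\le2p$. Then*
$$P^\star_\sigma=2K^\star\,Q\!\left(\frac1{\sqrt2\,\sigma}\right)\left[1+\frac{m\Lambda^2}{\lambda}+O\!\left(\frac{\log\lambda}{\lambda}\right)\right].\tag{1}$$
*Moreover, the following hold for all sufficiently small $\sigma$.*

**(a)** *Every optimal codebook has unit columns and a pairing $\mathcal A$ with $K(\mathcal A)=K^\star$ such that, for $i\ne j$,*
$$\langle\mu_i,\mu_j\rangle=\begin{cases}-1+o(1)&\text{for partners},\\ \sigma^2\log\dfrac{q_{i'}q_{j'}}{q_iq_j}+o(\sigma^2)&\text{for other pairs of base classes},\\ -(\Lambda+O(1))/\lambda&\text{for a base class and an apex class},\\ -(2\Lambda+O(1))/\lambda&\text{for two apex classes}.\end{cases}$$
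*Its Gram matrix is invariant under every permutation that preserves the priors and $\mathcal A$.*

**(b)** *If $k\ge3$, or if the priors are equal, the optimal codebook is unique up to equivalence. Otherwise there are at most three, up to equivalence.*

**(c)** *If the priors are equal, then $2K^\star=4k(k-1)/C$, and the optimal codebook is exactly an orthoplex pyramid, with $\delta_1=(\Lambda+O(1))/\lambda$ and $\delta_2=(2\Lambda+O(1))/\lambda$.*

The remaining dimensions, which include those of [1], are easier.

**Proposition 2.** *Let $C\ge3$ and $p\ge C-1$. For all sufficiently small $\sigma$, the optimal codebook is unique up to an orthogonal map. Its Gram matrix converges to that of the Simplex ETF, and*
$$P_\sigma^\star=(1+o(1))\,C(C-1)\,(q_1\cdots q_C)^{1/C}\,Q\!\left(\frac1\sigma\sqrt{\frac{C}{2(C-1)}}\right).$$

Both proofs are in the Supplementary Material.

## 4. Discussion

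For balanced classes the optimal classifier is $W=M^\top$, $b=0$, as in [1]. Equiangularity is lost, and it is replaced by equiangularity within each type of pair.

Suppose that the priors are equal and $m\ge1$. The optimum moves its base classes slightly closer together than the exponent criterion permits. This costs a relative error of about $16m\sigma^2\log^2(1/\sigma)$, and it removes the apex classes from the leading term. The limiting codebook, held fixed, has leading constant $(C(C-1)-2k)/C$, against the optimal $4k(k-1)/C$.

The main step is the lower bound. The linear dependencies among the means give vectors $v_1,\dots,v_C\in\mathbb R^k$ with $\sum_i\mu_iv_i^\top=0$, known as a Gale dual. They satisfy
$$\sum_{i\ne j}\big(|v_i||v_j|-\langle v_i,v_j\rangle\big)\langle\mu_i,\mu_j\rangle=\Big|\sum_i|v_i|\,\mu_i\Big|^2\ge0 .\tag{2}$$
The weights on the left are nonnegative, and we may apply any linear map to the $v_i$. Choosing that map by John's theorem gives the sharp constant. The first-order conditions then confine every optimum to a small box, on which the error probability is strictly convex.

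## 5. Related works

### 5.1 The simplex range

Mulgund [2] proved the Weak Simplex Conjecture and a stochastic comparison of Gaussian maxima. The equality cases are treated in [2, 3], and Jin, Li, Tan and Wang [4] proved the spherical cap version. These works concern equal priors and $p\ge C-1$, and there they are stronger than Proposition 2.

### 5.2 The orthoplex range

Rankin [6] found the best minimum distance, and Kuperberg [7] described the configurations attaining it. The block decomposition in Lemma 7 is a form of that description.

The closest work is Zlatanov's [5], on unit codewords with equal priors. In units of $Q(1/(\sqrt2\sigma))/C$, he proved that the best fixed codebook has leading constant $4p(k-1)$, and he constructed moving codebooks with constant $4k(k-1)$. He proved the latter optimal for $k=2$ and, using [8], for $k=p$. He conjectured it for $3\le k\le p-1$.

Our upper bound uses the mechanism of his construction. The reduction to a sum over pairs also appears in [5], although we need it for derivatives as well. Bondarenko, Hardin and Saff [9] found the square pyramid as the limit of five-point Riesz minimizers. The weights $\sqrt{q_iq_j}$ are familiar from fixed constellations [10].

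### 5.3 Neural Collapse

Jiang et al. [11] and Alcala et al. [12] study cross-entropy when the classes outnumber the features. Fang et al. [13] study it under class imbalance. Their objective differs from the misclassification probability considered here.

## 6. Conclusion

At small noise and $p\ge C/2$, the ideal class means form a nearly regular simplex if one fits. Otherwise they form a slightly deformed pyramid over an orthoplex of the rarest classes. Our noise threshold comes from a compactness argument and is not explicit. We make no claim about larger noise or about $C>2p$.

---

# Supplementary Material

## A. Setup

Write
$$r_c=\sqrt{q_c},\qquad G=M^\top M,\qquad s_{ij}=1-\tfrac12|\mu_i-\mu_j|^2,\qquad \tau=\frac{e^{-\lambda}}{\sqrt{\pi\lambda}} .$$
Then $G_{ij}\le s_{ij}$, with equality for unit columns. Also $\tau=2Q(1/(\sqrt2\sigma))\,(1+O(1/\lambda))$. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of $\sigma$.

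Besides the Perron–Frobenius theorem, we use two published results.

**John's theorem** [14]. If finitely many vectors span $\mathbb R^k$, some invertible linear map sends them to vectors $u_a$ with $|u_a|\le1$ and $\sum_a\theta_au_au_a^\top=I$. Here $\theta_a\ge0$, and $\theta_a=0$ unless $|u_a|=1$.

**Determinantal measures** [15]. If $\Pi$ is an orthogonal projection matrix of rank $k$, there is a random set $S$ of exactly $k$ indices with $\mathbb P(a,b\in S)=\Pi_{aa}\Pi_{bb}-\Pi_{ab}^2$ for $a\ne b$.

## B. Reduction to pairs of classes

The two-class error $\int\min\{q_i\varphi_\sigma(h-\mu_i),\,q_j\varphi_\sigma(h-\mu_j)\}\,dh$ depends on $M$ only through $s_{ij}$. Denote it by $\tau f_{ij}(s_{ij})$, and put
$$F(M)=\sum_{i<j}f_{ij}(s_{ij}),\qquad R(M)=\tau F(M)-P_\sigma(M).$$
For nonnegative numbers $g_c$, the quantity $\sum_cg_c-\max_cg_c$ is at least each $\min(g_i,g_j)$, $i<j$, and at most their sum. Hence
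$$\tau f_{ij}(s_{ij})\le P_\sigma(M)\le\tau F(M).\tag{3}$$

**Lemma 1.** *Each $f_{ij}$ is increasing. Uniformly for $s\in[-1,\frac12]$ and $n=0,1,2$,*
$$f_{ij}^{(n)}(s)=\lambda^n\,r_ir_j\,e^{\lambda s}(1-s)^{-1/2}\,(1+O(1/\lambda)).$$

*Proof.* With $D=\sqrt{2(1-s)}$ and $\ell=\log(q_i/q_j)$,
$$\tau f_{ij}(s)=q_iQ\Big(\frac D{2\sigma}+\frac{\sigma\ell}D\Big)+q_jQ\Big(\frac D{2\sigma}-\frac{\sigma\ell}D\Big).$$
Differentiation gives $f_{ij}'(s)=\lambda r_ir_je^{\lambda s}g(s)$, where
$$g(s)=(1-s)^{-1/2}\exp\Big(-\frac{\ell^2}{16\lambda(1-s)}\Big).$$
For $\lambda\ge1$, $g'$ is uniformly bounded on $(-\infty,\frac12]$. The cases $n=1,2$ follow. For $n=0$, integrate by parts from $-\infty$, where $f_{ij}$ vanishes. ∎

Set $\Delta^2=2$ if $k\ge2$, and $\Delta^2=2C/(C-1)$ otherwise. Let $\Omega$ be the set of matrices with $|\mu_i|<2$ and $|\mu_i-\mu_j|^2>0.99\Delta^2$ for all $i\ne j$.

**Lemma 2.** *The function $R$ is differentiable on $\Omega$. On that set, $R$, $\nabla R$ and the Lipschitz constant of $\nabla R$ are all $O(e^{-0.15\Delta^2/\sigma^2})$. For $k\ge2$, this bound is $O(\tau e^{-\lambda/6})$.*

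*Proof.* At $h=\mu_i+z$, the Bayes rule prefers $j$ to $i$ exactly when $z$ lies in the half-space
$$H_{ij}=\{z:\langle z,\mu_j-\mu_i\rangle>\tfrac12|\mu_j-\mu_i|^2+\sigma^2\log(q_i/q_j)\}.$$
Let $N_i=\sum_{j\ne i}\mathbf 1_{H_{ij}}$. Ties have measure zero, so we may differentiate under the integral sign. Using $\mathbb Ez=0$, we get
$$\nabla_{\mu_i}P_\sigma=\frac{q_i}{\sigma^{2}}\,\mathbb E[z\mathbf 1_{N_i\ge1}],\qquad \nabla_{\mu_i}(\tau F)=\frac{q_i}{\sigma^{2}}\,\mathbb E[zN_i].$$
Therefore
$$R=\sum_iq_i\,\mathbb E(N_i-1)_+,\qquad\nabla_{\mu_i}R=\frac{q_i}{\sigma^{2}}\,\mathbb E[z\,(N_i-1)_+].$$

If $N_i(z)\ge2$, three means lie within squared distance $|z|^2+O(\sigma^2)$ of $h$. The squared distances from any point to three means sum to at least a third of the sum of their mutual squared distances. Thus $|z|^2\ge0.32\Delta^2$ for small $\sigma$. In that region,
$$(1+|z|/\sigma^2)\,\varphi_\sigma(z)\le e^{-0.15\Delta^2/\sigma^2}\varphi_1(z).$$
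This bounds $R$ and $\nabla R$.

For $M,\tilde M\in\Omega$, both functions $(N_i-1)_+$ vanish outside the same region. They differ by at most $\sum_j\mathbf 1_{H_{ij}\triangle\tilde H_{ij}}$. The unit normal and the offset of $H_{ij}$ are uniformly Lipschitz in $M\in\Omega$. So each symmetric difference has standard Gaussian measure $O(\|M-\tilde M\|)$, which gives the Lipschitz bound. ∎

In Sections C–G we assume $2\le k\le p$.

## C. The best pairings

**Lemma 3.** *We have $\min_{\mathcal A}K(\mathcal A)=K^\star$. Up to a prior-preserving permutation, a minimizing pairing is the nested one if $k\ge3$, and one of the three pairings of $\{1,2,3,4\}$ if $k=2$.*

*Proof.* Replacing a base class by a strictly rarer apex class lowers $K$. So we may assume that a minimizing pairing has base $\{1,\dots,2k\}$. Re-pairing the four classes of $A_a\cup A_b$ leaves $\omega_a\omega_b$ unchanged. This settles $k=2$.

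If $k\ge3$, such a re-pairing changes $K$ by a positive multiple of the change in $\omega_a+\omega_b$. Put $u_c=q_c^{1/4}$. Replacing two pairs $\{1,i\},\{j,2k\}$ by $\{1,2k\},\{i,j\}$ lowers $\omega_a+\omega_b$ by $(u_{2k}-u_i)(u_j-u_1)\ge0$. By minimality this product is zero, so a prior-preserving transposition makes $1$ and $2k$ partners. Now repeat the argument with the remaining pairs. ∎

## D. Coordinates and an upper bound

Fix a pairing and write $A_a=\{a^+,a^-\}$. Let $M_0$ be the codebook with $\mu_{a^\pm}=\pm e_a$ and apex means $e_{k+1},\dots,e_p$. For a codebook with unit columns, put
$$\zeta_a=\tfrac12(\mu_{a^+}+\mu_{a^-}),\qquad t_{ab}=\langle\zeta_a,\zeta_b\rangle\quad(a\ne b).$$
Thus $t_{ab}$ is the average of $G_{ij}$ over $A_a\times A_b$. For each unordered pair $\{i,j\}$ of non-partners, define
$$x_{ij}=\begin{cases}G_{ij}-t_{ab}&\text{if } i\in A_a,\ j\in A_b,\\ G_{ij}&\text{if $i$ or $j$ is an apex class}.\end{cases}$$
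The array $x$ lies in the linear space $\mathcal X$ of arrays that sum to zero over each $A_a\times A_b$. Split it into its base–base, base–apex and apex–apex parts, $x=(x^{(0)},x^{(1)},x^{(2)})$.

**Lemma 4.** *Near $0\in\mathcal X$ there is a smooth map $x\mapsto M(x)$, with $M(0)=M_0$, such that $M(x)$ has unit columns and coordinates $x$. Every codebook with unit columns whose Gram matrix is close enough to $M_0^\top M_0$ is an orthogonal image of some $M(x)$. Moreover,*
$$t_{ab}(x)=\sum_{l\text{ apex}}\frac{x_{a^+l}+x_{a^-l}}2\cdot\frac{x_{b^+l}+x_{b^-l}}2+O\big(|x^{(0)}|^2+|x|^3\big),\tag{4}$$
$$|D^2t_{ab}(x)[v,v]|\lesssim|v^{(0)}|^2+|v^{(1)}|^2+|x|^2|v^{(2)}|^2\qquad(v\in\mathcal X).\tag{5}$$

*Proof.* Apply an orthogonal map so that $\mu_{1^+},\dots,\mu_{k^+}$, followed by the apex means, form an upper triangular matrix with positive diagonal. If $G$ is close to $M_0^\top M_0$, this normal form is close to $M_0$. The normal forms make up a manifold of dimension
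$$\binom p2+k(p-1)=\binom C2-k-\binom k2=\dim\mathcal X .$$

Consider a tangent vector at $M_0$ with $\dot x=0$. All $\zeta_a$ vanish at $M_0$, so $\dot t_{ab}=0$. Hence $\dot G_{ij}=0$ for all non-partners. The triangular matrix is the Cholesky factor of its Gram matrix, so its derivative is zero. Then $\dot\mu_{a^-}$ is orthogonal to every $e_j$ with $j\ne a$. It is orthogonal to $e_a$ as well, because $|\mu_{a^-}|=1$. So the tangent vector is zero, and the inverse function theorem provides $M(x)$.

The vectors $d_b=\frac12(\mu_{b^+}-\mu_{b^-})$ and the apex means form a basis with Gram matrix $I+O(|x|)$. The inner products of $\zeta_a$ with this basis are
$$\langle\zeta_a,d_a\rangle=0,\qquad\langle\zeta_a,d_b\rangle=O(|x^{(0)}|)\quad(b\ne a),\qquad\langle\zeta_a,\mu_l\rangle=\tfrac12(x_{a^+l}+x_{a^-l}).$$
This gives (4).

If $x^{(0)}=x^{(1)}=0$, the base means of $M(x)$ are still $\pm e_a$, so $\zeta_a=0$. Consequently $\zeta_a$ and its first two derivatives in the $x^{(2)}$ directions are $O(|x|)$. Put $w=|v^{(0)}|+|v^{(1)}|$. Then
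$$|D\zeta_a[v]|\lesssim w+|x||v^{(2)}|,\qquad|D^2\zeta_a[v,v]|\lesssim w^2+w|v^{(2)}|+|x||v^{(2)}|^2 .$$
The product rule gives (5). ∎

For $i\in A_a$ and $j\in A_b$ with $a\ne b$, set
$$x^\circ_{ij}=\frac1\lambda\log\frac{\omega_a\omega_b}{r_ir_j}=\sigma^2\log\frac{q_{i'}q_{j'}}{q_iq_j}.$$
These numbers sum to zero over $A_a\times A_b$.

**Corollary 5.** $P^\star_\sigma/\tau\le K^\star\big(1+m\Lambda^2/\lambda+O(\lambda^{-1}\log\lambda)\big)$.

*Proof.* Use the nested pairing. Take $x^{(0)}=x^\circ$, and let all other coordinates equal $-\Lambda/\lambda$. By (4), $\lambda t_{ab}=m\Lambda^2/\lambda+O(1/\lambda)$.

By Lemma 1, each block $A_a\times A_b$ contributes $4\omega_a\omega_be^{\lambda t_{ab}}(1+O(1/\lambda))$ to $F$. Pairs containing an apex class contribute $O(e^{-\Lambda})=O(\lambda^{-1}\log\lambda)$. Partners contribute an exponentially small amount. Now apply (3). ∎

## E. A lower bound

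**Lemma 6.** *For small $\sigma$, every optimal codebook lies in $\Omega$, has unit columns, and satisfies $G_{ij}\le O(1/\lambda)$ for $i\ne j$.*

*Proof.* By (3) and Corollary 5, $f_{ij}(s_{ij})=O(1)$. Lemma 1 gives $G_{ij}\le s_{ij}\le O(1/\lambda)$. Hence $M\in\Omega$ and $|\mu_i|\ge\sqrt2-1-o(1)$. In particular $\langle\mu_i,\mu_j-\mu_i\rangle<0$ for all $j\ne i$.

Suppose that $|\mu_i|<1$. Replace $\mu_i$ by $(1+\varepsilon)\mu_i$ and keep the old classifier. The noise values for which class $i$ is decoded correctly form a polyhedron with outer normals $\mu_j-\mu_i$. The replacement strictly increases every offset of this polyhedron, and it does not affect the other classes. So the error strictly decreases, a contradiction. ∎

**Lemma 7.** *Take optimal codebooks along any sequence $\sigma\to0$. There are a subsequence and a pairing with $K(\mathcal A)=K^\star$ such that:*

- *$G_{ii'}\to-1$ for partners;*
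- *$\lambda(G_{ij}-x^\circ_{ij})\to0$ for all other pairs of base classes;*
- *$\lambda G_{ij}\to-\infty$ for every pair containing an apex class.*

*Proof.* Put $E_{ij}=r_ir_je^{\lambda G_{ij}}$. By Lemma 6, $|G_{ij}|e^{\lambda G_{ij}}=O(1/\lambda)$. Lemmas 1 and 2 and Corollary 5 therefore give
$$\sum_{i<j}E_{ij}=P_\sigma^\star/\tau+o(1)\le K^\star+o(1).\tag{6}$$
We prove a matching lower bound and then examine equality.

*Step 1: the limiting kernel.* Since $\operatorname{rank}M\le C-k$, there is a $C\times k$ matrix $V$ with orthonormal columns and $MV=0$. Along a subsequence, $G\to\bar G$ and $V\to\bar V$. Then $\bar G\bar V=0$, and $\bar V$ has rank $k$. The matrix $\bar G$ is positive semidefinite, with unit diagonal and off-diagonal entries in $[-1,0]$.

Decompose $\bar G$ into irreducible diagonal blocks, and let $B_1,\dots,B_\nu$ be the index sets of the singular blocks. Apply Perron–Frobenius to $I-\bar G$ on $B_a$. It shows that the kernel of this block is spanned by a positive probability vector $(\alpha_i)_{i\in B_a}$. Since
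$$\alpha_i=\sum_{j\in B_a\setminus\{i\}}|\bar G_{ij}|\,\alpha_j\le1-\alpha_i,$$
we have $\alpha_i\le\frac12$. Define
$$Z_a=\prod_{i\in B_a}(r_i/\alpha_i)^{\alpha_i}.$$
As a function of $\alpha$, $\log Z_a$ is strictly concave on the polytope of probability vectors with entries at most $\frac12$. Each vertex of that polytope has two entries equal to $\frac12$. Hence
$$Z_a\ge2\omega(A_a)\quad\text{for some pair }A_a\subseteq B_a,\quad\text{strictly if }|B_a|\ge3.\tag{7}$$

The rows of $\bar V$ have the form $\bar v_i=\alpha_iZ_au_a$ for $i\in B_a$, and all other rows vanish. The vectors $u_a$ span $\mathbb R^k$. Multiply every $V$ on the right by one fixed invertible matrix, so that the $u_a$ satisfy the conclusion of John's theorem with weights $\theta_a$. The relation $MV=0$ is preserved.

*Step 2: a dual certificate.* Let $v_i$ be the rows of $V$, and put
$$c_{ij}=|v_i||v_j|-\langle v_i,v_j\rangle\ge0 .$$
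We have $c_{ii}=0$ and $\sum_{i,j}\langle v_i,v_j\rangle G_{ij}=\|MV\|_F^2=0$. This proves (2), so $\sum_{i<j}c_{ij}G_{ij}\ge0$ for every member of the sequence.

Let $\psi(y)=y(1-\log y)$, with $\psi(0)=0$. The inequality $\log y\le2(\sqrt y-1)$ at $y=E_{ij}/c_{ij}$ gives
$$E_{ij}\ge\lambda c_{ij}G_{ij}+r_ir_j\,\psi\Big(\frac{c_{ij}}{r_ir_j}\Big)+\big(\sqrt{E_{ij}}-\sqrt{c_{ij}}\big)^2 .\tag{8}$$
This also holds when $c_{ij}=0$.

Put $y_{ab}=|u_a||u_b|-\langle u_a,u_b\rangle\in[0,2]$. For $i\in B_a$ and $j\in B_b$ with $a\neq b$, the limit of $c_{ij}$ is
$$\bar c_{ij}=\alpha_i\alpha_jZ_aZ_b\,y_{ab}.$$
All other limits $\bar c_{ij}$ are zero. Because $\sum_{i\in B_a}\alpha_i\log(\alpha_iZ_a/r_i)=0$,
$$\sum_{i\in B_a,\,j\in B_b}r_ir_j\,\psi\Big(\frac{\bar c_{ij}}{r_ir_j}\Big)=Z_aZ_b\,\psi(y_{ab}).$$
Sum (8) over $i<j$, discard $\lambda\sum c_{ij}G_{ij}\ge0$, and use (6). Since $\psi$ is continuous,
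$$K^\star\ge\sum_{a<b}Z_aZ_b\,\psi(y_{ab})+\limsup\sum_{i<j}\big(\sqrt{E_{ij}}-\sqrt{c_{ij}}\big)^2 .\tag{9}$$

*Step 3: evaluating the certificate.* The matrix $\Pi_{ab}=\sqrt{\theta_a\theta_b}\,\langle u_a,u_b\rangle$ is an orthogonal projection of rank $k$. Thus $\theta_a=\Pi_{aa}\le1$ and $\sum_a\theta_a=k$. Let $S$ be its determinantal random set. We claim that
$$\psi(y_{ab})\ge\theta_a\theta_b\big(1-\langle u_a,u_b\rangle^2\big)=\mathbb P(a,b\in S).\tag{10}$$
If $\theta_a\theta_b=0$, this holds because $\psi>0$ on $(0,2]$. Otherwise $u_a$ and $u_b$ are unit vectors. With $\rho=\langle u_a,u_b\rangle$, we then have $\psi(1-\rho)\ge(1-\rho)(1+\rho)$, with equality only for $\rho\in\{0,1\}$. This proves (10).

By (10), (7) and Lemma 3,
$$\sum_{a<b}Z_aZ_b\,\psi(y_{ab})\ \ge\ \mathbb E\sum_{\substack{a<b\\a,b\in S}}Z_aZ_b\ \ge\ \mathbb E\,K\big(\{A_a:a\in S\}\big)\ \ge\ K^\star .\tag{11}$$

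*Step 4: equality.* By (9), equality holds throughout (11), and $E_{ij}\to\bar c_{ij}$ for all $i\ne j$.

Fix a value of $S$ that has positive probability. The pairing $\mathcal A=\{A_a:a\in S\}$ has $K(\mathcal A)=K^\star$. For $a\in S$, equality in (7) gives $B_a=A_a$, so the two means in $A_a$ are antipodal in the limit.

For distinct $a,b\in S$, both sides of (10) are equal and positive. This forces $\theta_a=\theta_b=1$ and $y_{ab}=1$. Since $\sum_a\theta_a=k$, the weights vanish outside $S$. Equality in (10) then gives $y_{ab}=0$ for all other pairs $a,b$.

Hence $E_{ij}\to\omega_a\omega_b$ on $A_a\times A_b$ for distinct $a,b\in S$, and $E_{ij}\to0$ for all other pairs. Taking logarithms finishes the proof. ∎

## F. Locating the apex means

**Lemma 8.** *Along the subsequence of Lemma 7, let $l$ be an apex class. Then $\lambda G_{il}=-\Lambda+O(1)$ for every base class $i$, and $\lambda G_{il}=-2\Lambda+O(1)$ for every apex class $i\ne l$.*

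*Proof.* Put $T_{ij}=f_{ij}'(G_{ij})/\lambda$, so that $T_{ij}\asymp e^{\lambda G_{ij}}=O(1)$. At an optimum, the component of $\nabla_{\mu_i}P_\sigma$ tangent to the sphere vanishes. By Lemma 2,
$$\sum_{j\ne i}T_{ij}(\mu_j-G_{ij}\mu_i)=O(e^{-\lambda/6}).$$
Take the inner product with $\mu_l$:
$$T_{il}(1-G_{il}^2)=\sum_{j\ne i,l}T_{ij}\,(G_{ij}G_{il}-G_{jl})+O(e^{-\lambda/6}).\tag{12}$$
We know that $-1\le G_{il}<0$, $G_{ij}\le O(1/\lambda)$ and $\lambda G_{jl}\to-\infty$. So each bracket in the sum is eventually at least $|G_{jl}|/2$. For every $j\ne i,l$, it follows that
$$T_{il}\ge\tfrac12T_{ij}|G_{jl}|-O(e^{-\lambda/6}).\tag{13}$$

If $i$ is a base class, choose $j$ in a different pair of $\mathcal A$. Then $T_{ij}\asymp1$, and (13) gives $\lambda T_{il}\to\infty$. If $i$ is an apex class, choose any base class $j$. The previous case gives $\lambda T_{ij}\to\infty$, so $\lambda^2T_{il}\to\infty$. With $\eta=\lambda^{-1}\log\lambda=e^{-\Lambda}$, we conclude that $|G_{il}|\lesssim\eta$ for all $i\ne l$.

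Every bracket in the sum in (12) is now $O(\eta)$, so $T_{il}\lesssim\eta$. This implies $|G_{il}|\gtrsim\eta$ for all $i\neq l$. For a base class $i$, (13) then gives $T_{il}\asymp\eta$.

For an apex class $i$, (13) gives $T_{il}\gtrsim\eta^2$. Let $T$ be the largest $T_{il}$ over pairs of apex classes. By (12), $T\lesssim\eta^2+\eta T$, so $T_{il}\asymp\eta^2$. Taking logarithms proves both claims. ∎

## G. Strict convexity

Fix a pairing. For $L\ge1$, let $\mathcal B_L\subset\mathcal X$ be the convex set defined by the following conditions:

- $|x_{ij}-x_{ij}^\circ|\le1/\lambda$ for base–base coordinates;
- $L/\lambda\le e^{\lambda x_{ij}}\le1$ for base–apex coordinates;
- $1/\lambda^2\le e^{\lambda x_{ij}}\le1$ for apex–apex coordinates.

**Lemma 9.** *There is an $L$, independent of $\sigma$, such that $x\mapsto P_\sigma(M(x))$ is strictly convex on $\mathcal B_L$ for all small $\sigma$.*

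*Proof.* On $\mathcal B_1\supseteq\mathcal B_L$ we have $|x|=O(\lambda^{-1}\log\lambda)$ and $\lambda t_{ab}=o(1)$. The constants $\kappa,\kappa'>0$ below are therefore independent of $L$. We bound the second derivative of $F(M(x))$ in a direction $v\in\mathcal X$.

The block $A_a\times A_b$ contributes
$$\sum_{i\in A_a,\,j\in A_b}\Big(f_{ij}''(G_{ij})\,\big(v_{ij}+Dt_{ab}[v]\big)^2+f_{ij}'(G_{ij})\,D^2t_{ab}[v,v]\Big).$$
Here $f_{ij}''\asymp\lambda^2$ and $f_{ij}'\asymp\lambda$. The four $v_{ij}$ sum to zero, so $\sum(v_{ij}+Dt_{ab}[v])^2\ge\sum v_{ij}^2$.

A pair containing an apex class contributes $f_{ij}''(x_{ij})v_{ij}^2$. By Lemma 1, $f''_{ij}\gtrsim L\lambda$ for base–apex pairs and $f_{ij}''\gtrsim1$ for apex–apex pairs. Partners contribute $O(e^{-\lambda/2})|v|^2$.

Using (5), the second derivative is at least
$$(\kappa\lambda^2-\kappa'\lambda)|v^{(0)}|^2+(\kappa L-\kappa')\lambda|v^{(1)}|^2+\Big(\kappa-\kappa'\frac{\log^2\lambda}\lambda\Big)|v^{(2)}|^2 .$$
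Take $L=1+\kappa'/\kappa$. For small $\sigma$, this expression is at least $\frac\kappa2|v|^2$. By Lemma 2, the gradient of $R(M(x))/\tau$ has Lipschitz constant $O(e^{-\lambda/6})$. So $P_\sigma/\tau=F-R/\tau$ is strictly convex on $\mathcal B_L$. ∎

## H. Proofs of the main results

### H.1 Proof of Theorem 1

Every sequence of optimal codebooks with $\sigma\to0$ has a subsequence to which Lemmas 7 and 8 apply. It follows, by contradiction, that their conclusions hold uniformly over all optimal codebooks for small $\sigma$. The pairing of such a codebook consists of the pairs with $G_{ij}<-\frac12$. With Lemma 6, this proves the norm statement and the estimates in (a).

By those estimates and Lemma 4, each optimal codebook is an orthogonal image of some $M(x)$, formed with its own pairing. We have $x\in\mathcal B_L$, because $\lambda e^{-\Lambda}=\log\lambda\to\infty$. Lemma 9 now yields:

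> Two optimal codebooks with the same pairing have the same Gram matrix.

Prior-preserving permutations take optimal codebooks to optimal codebooks. This gives the invariance in (a) and, with Lemma 3, the counts in (b). For equal priors, all pairings are equivalent.

We next prove (1). By (4) and the estimates in (a),
$$\lambda t_{ab}=m\Lambda^2/\lambda+O(\lambda^{-1}\log\lambda).$$
By Lemma 1 and the arithmetic–geometric mean inequality, the block $A_a\times A_b$ contributes at least $4\omega_a\omega_be^{\lambda t_{ab}}(1-O(1/\lambda))$ to $F$. The other terms of $F$ are positive. With Lemma 2, this gives the lower bound matching Corollary 5.

For (c), equal priors give $\omega_a=C^{-1/2}$, so $2K^\star=4k(k-1)/C$. The Gram matrix is invariant under swapping the two members of any pair of $\mathcal A$. Hence $d_a=\frac12(\mu_{a^+}-\mu_{a^-})$ is orthogonal to every mean outside $A_a$. It is also orthogonal to $\zeta_a$.

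The $d_a$ are therefore mutually orthogonal, and their $m$-dimensional orthogonal complement contains every $\zeta_a$ and every apex mean. The apex means are nearly orthonormal, so they form a basis of this complement. By invariance, the apex–apex inner products share one value $-\delta_2$, and the base–apex inner products share one value $-\delta_1$. Thus all $\zeta_a$ coincide with the vector $\zeta$ of Definition 1, and $|d_a|^2=1-|\zeta|^2$. The codebook is an orthoplex pyramid, with parameters given by (a). The parameter $\delta_2$ plays no role if $m\le1$, and $\delta_1$ plays none if $m=0$. ∎

### H.2 Proof of Proposition 2

Put $s_\star=-1/(C-1)$, $\xi_{ij}=\lambda(s_{ij}-s_\star)$ and $Q_\star=Q(\Delta/(2\sigma))$. Every codebook satisfies
$$\sum_{i<j}|\mu_i-\mu_j|^2=C\sum_c|\mu_c|^2-\Big|\sum_c\mu_c\Big|^2\le C^2,\tag{14}$$
which says that $\sum_{i<j}\xi_{ij}\ge0$.

Compare an optimum with the Simplex ETF, using (3) and Lemma 1. This gives $\xi_{ij}\le O(1)$, and hence $\xi_{ij}=O(1)$. By (14) the norms tend to one, so the Gram matrix tends to that of the Simplex ETF. For bounded $\xi$, Lemmas 1 and 2 give
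$$P_\sigma=(2+o(1))\,Q_\star\sum_{i<j}r_ir_je^{\xi_{ij}}.$$
By the arithmetic–geometric mean inequality, the minimum of this sum subject to $\sum\xi_{ij}\ge0$ is $\binom C2(q_1\cdots q_C)^{1/C}$. This proves the lower bound.

Any $C$ points of a unit ball can be moved isometrically into the unit ball of $\mathbb R^{C-1}$. To do so, translate the point of their affine hull nearest the origin to the origin. So the feasible arrays $(s_{ij})$ form an affine image of $\{G\succeq0:G_{cc}\le1\}$, which is a convex set.

Fix $\xi$ with $\sum\xi_{ij}>0$. The Gram matrix of the Simplex ETF has its kernel spanned by the vector of ones. Adding $\xi_{ij}/\lambda$ to its off-diagonal entries therefore makes it positive definite for large $\lambda$. So this $\xi$ is feasible for small $\sigma$, and the upper bound follows.

Near $s_{ij}=s_\star$, Cholesky factorization of the Gram matrix of the differences $\mu_c-\mu_C$ gives, after a fixed translation, a configuration in $\Omega$ that depends smoothly on $(s_{ij})$. On any bounded box of arrays $\xi$, Lemmas 1 and 2 show that $P_\sigma$ is strictly convex, and strictly increasing in each $s_{ij}$, for small $\sigma$. Hence all optimal codebooks have the same mutual distances.

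The smallest ball containing an optimal codebook has radius one, since otherwise a dilation would lower the error. The smallest enclosing ball is unique, so it is the unit ball. An isometry between two optimal codebooks therefore fixes the origin. ∎
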